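\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\newtheorem{claim}[lemma]{Claim}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\eps}{\epsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\title{Relative Error Estimation of Toeplitz Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
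\maketitle

\begin{abstract}
We study how many samples are needed to estimate a Toeplitz covariance matrix to relative error in every direction. Let $T\in\C^{d\times d}$ be Hermitian Toeplitz with $I\preceq T\preceq\kappa I$, and let $T^{(m)}$ be its leading $m\times m$ block. Given independent complex Gaussian samples with covariance $T$, and $\eps$ below a small absolute constant, the goal is to output $\wt T$ with
\[
(1-\eps)\,T^{(m)}\preceq \wt T\preceq(1+\eps)\,T^{(m)}.
\]
Earlier results give $\tilde O(\min\{d,\kappa^2\}/\eps^2)$ samples. We prove that for $m=\lfloor 0.99d\rfloor$ and every $\kappa\ge2$, the sample complexity is
\[
\Theta\left(\frac1{\eps^2}\cdot\min\left\{d,\ \log d+\frac{\log\kappa}{\log(2+\log\kappa)}\right\}\right).
\]
For $m=d$ it jumps to $\min\{d,\kappa\}/\eps^2$, up to $\polylog d$ factors. Once $\kappa\ge d$, the full matrix needs $\Theta(d/\eps^2)$ samples, as many as a matrix with no structure. We determine the whole transition $d/2\le m\le d$ up to $\polylog d$ factors.

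We also obtain relative error in sublinear time, where the covariance estimator of Musco and Sheth (SODA `24) has additive error $\eps\|T\|_2$. Let $T$ be any positive semidefinite Toeplitz matrix, with best rank-$k$ approximation $T_k$. Allowing an extra error of $\eps\left(\tr(T-T_k)/k+\delta\|T\|_2\right)I$, we estimate the $0.99d$ block from $O(\log(d/\delta)/\eps^2)$ samples in $\tilde O(k/\eps^4)$ time, and the full matrix from $\tilde O(k/\eps^2)$ samples in $\tilde O(k^3/\eps^6)$ time. These estimates are low-rank, but need not be Toeplitz.

The sample complexity upper bounds rest on a bound for the total leverage score of a short arc of frequencies, which holds for every spectral measure.
\end{abstract}

\clearpage
\tableofcontents
\clearpage

\section{Introduction}

When a stationary signal is measured at $d$ equally spaced points, the covariance of two measurements depends only on their offset. The covariance matrix $T\in\C^{d\times d}$ is then positive semidefinite (PSD) and Toeplitz, and has $2d-1$ real parameters instead of $d^2$. A long line of work in signal processing uses this structure to estimate $T$ from few samples \cite{BLW82,Fuh91,LSL99}.

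In many applications the estimate is then inverted, to whiten noise, predict future values, or steer a sensor array away from interference. What matters in these tasks is \emph{relative} error,
\begin{equation}\label{eq:rel}
(1-\eps)\,T\preceq\wt T\preceq(1+\eps)\,T.
\end{equation}
For example, by the Kantorovich inequality, \eqref{eq:rel} implies that for every signal vector $v$ the filter $\wt T^{-1}v$ attains a $1-\eps^2$ fraction of the optimal signal-to-noise ratio. The sample covariance satisfies \eqref{eq:rel} after $O(d/\eps^2)$ samples, whatever the conditioning of $T$. In radar, this linear cost is familiar from the Reed--Mallett--Brennan rule \cite{RMB74}. We ask how much of it can be saved when $T$ is Toeplitz.

\subsection{Sample efficient algorithms for Toeplitz covariance matrices.}

For additive error the savings are large. Eldar, Li, Musco and Musco \cite{ELMM20} show that $\tilde O(1/\eps^2)$ samples suffice for\footnote{$\tilde O(\cdot)$ hides factors polylogarithmic in $d$, $1/\eps$ and, where it appears, $1/\delta$. We write $f\lesssim g$ for $f=O(g)$.}
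\begin{equation}\label{eq:add}
\|T-\wt T\|_2\le\eps\|T\|_2 .
\end{equation}
They also show that if $T$ is close to rank $k$, only $\poly(k,\log d,1/\eps)$ entries of each sample need to be read. Musco and Sheth \cite{MS24}, building on \cite{KLM23}, make the runtime sublinear as well. Their algorithm takes $\tilde O(k^4/\eps^2)$ samples and $\poly(k,\log d,1/\eps)$ time. Its Frobenius norm error is $O(\eps\|T\|_2)$ plus a term depending on $T-T_k$, where $T_k$ is the best rank-$k$ approximation of $T$.

These guarantees say nothing about eigenvalues below $\eps\|T\|_2$, so one strong source can hide all the others. If $T$ has condition number $\kappa$, deducing \eqref{eq:rel} from \eqref{eq:add} costs $\tilde O(\kappa^2/\eps^2)$ samples. This is no better than ignoring the structure once $\kappa\ge\sqrt d$. To our knowledge, $\tilde O(\min\{d,\kappa^2\}/\eps^2)$ is the best published bound that holds for all Toeplitz matrices of condition number $\kappa$.

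\subsection{Our contributions.}

We find that the answer depends sharply on whether all of $T$ is wanted or only most of it. Let $T^{(m)}$ be the leading $m\times m$ block of $T$. It is the covariance of any $m$ consecutive measurements, and each sample contains
\[
r=d-m+1
\]
such subarrays. Let $s^\star(d,m,\kappa,\eps)$ be the least $s$ for which some estimator has the following property. For every Hermitian Toeplitz $T$ with $I\preceq T\preceq\kappa I$, given $s$ independent samples from the circular complex Gaussian $\CN(0,T)$, it outputs $\wt T$ with $(1-\eps)T^{(m)}\preceq\wt T\preceq(1+\eps)T^{(m)}$ with probability at least $0.9$. Our main result determines this quantity.

\begin{theorem}[Sample Complexity of Relative Error Estimation]\label{thm:main}
Let $d\ge4$, $d/2\le m\le d$, $\kappa\ge2$ and $0<\eps\le10^{-5}$. Define
\[
\Lambda(\kappa)=\frac{\log\kappa}{\log(2+\log\kappa)},\qquad
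\Psi=\min\left\{d,\ \log d+\Lambda(\kappa)+\min\{\kappa,d/r\}\right\}.
\]
Then
\[
\frac{\Psi}{\eps^2}\ \lesssim\ s^\star(d,m,\kappa,\eps)\ \lesssim\ \frac{\Psi\log^7 d}{\eps^2}.
\]
Further, $s^\star=\Theta(\Psi/\eps^2)$ in each of the following cases:
\begin{enumerate}
\item $m\le(1-\gamma)d$ for a fixed $\gamma>0$, and $\kappa$ is arbitrary;
\item $d/r\le\kappa\le d^{C}$ for a fixed $C$;
\item $m=d$ and $\kappa\ge d$.
\end{enumerate}
\end{theorem}

Take $\kappa=d^{10}$, for instance. The covariance of $99\%$ of the array can be learned in every direction from $\Theta(\log d/\eps^2)$ samples, which is also what $\kappa=2$ requires. The covariance of the whole array needs $\Theta(d/\eps^2)$ samples. Thus in the worst case Toeplitz structure saves only a constant factor on the full array, and gives an exponential saving on a slightly shorter one.

In all three sharp cases the upper bound is attained by one simple estimator. It averages the sample covariances of the $r$ subarrays with fixed weights. Let $x_{[t]}=(x_t,\dots,x_{t+m-1})^\top$, and let $h_t$ be proportional to $\min\{t+1,r-t\}$, with $\sum_{t=0}^{r-1}h_t^2=1$. Given samples $x^1,\dots,x^s$, set
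\begin{equation}\label{eq:est}
S=\frac1s\sum_{i=1}^s\sum_{t=0}^{r-1}h_t^2\;x^i_{[t]}\big(x^i_{[t]}\big)^*.
\end{equation}
This is a tapered form of classical \emph{spatial smoothing} \cite{SWK85}. It uses no knowledge of $\kappa$ or of the scale of $T$. We analyze it in a regularized form, which also covers singular $T$.

\begin{theorem}[Tapered Smoothing]\label{thm:smooth}
Let $T\in\C^{d\times d}$ be PSD Toeplitz, with $d\ge2$. Let $1\le m\le d$, $\eps\in(0,1)$ and $\lambda\ge0$, and suppose $T^{(m)}+\lambda I$ has condition number at most $\kappa$. Put $\alpha=d/r$ and $\cL=\log(d\kappa)$. If, for a fixed constant $C$,
\[
s\ \ge\ \frac{C}{\eps^2}\cdot\min\left\{d,\ \log d+\alpha+\frac{\cL}{\log(2+\cL/\alpha)}\right\},
\]
then for independent samples from $\CN(0,T)$, with probability at least $0.99$,
\[
-\eps\big(T^{(m)}+\lambda I\big)\preceq S-T^{(m)}\preceq\eps\big(T^{(m)}+\lambda I\big).
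\]
\end{theorem}

The matrix $S$ is PSD but need not be Toeplitz. If $\lambda=0$ and a Toeplitz estimate is wanted, take any Toeplitz $T'$ with $(1-\eps)T'\preceq S\preceq(1+\eps)T'$. This semidefinite program is feasible because $T^{(m)}$ solves it, and for $\eps\le1/3$ every solution has relative error at most $3\eps$.

We next turn to the nearly low-rank setting of \cite{ELMM20,MS24}, and obtain relative error in sublinear time.

\begin{theorem}[Sublinear Time Relative Error Estimation]\label{thm:sub}
Let $T\in\C^{d\times d}$ be PSD Toeplitz, $1\le k\le d$ and $\eps,\delta\in(0,1/2)$. Let
\[
\lambda=\frac{\tr(T-T_k)}{k}+\delta\|T\|_2 .
\]
There are algorithms that, given $k,\eps,\delta$ and entrywise access to independent samples from $\CN(0,T)$, output a representation of a PSD matrix $\wt T$ such that, with probability at least $0.9$,
\[
(1-\eps)\,T^{(m)}-\eps\lambda I\ \preceq\ \wt T\ \preceq\ (1+\eps)\,T^{(m)}+\eps\lambda I .
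\]
They have the following costs.
\begin{enumerate}
\item For $m\le(1-\gamma)d$ with $\gamma>0$ fixed: $O(\log(d/\delta)/\eps^2)$ samples, $\tilde O(k/\eps^2)$ entries per sample, and $\tilde O(k/\eps^4)$ time. The output has rank $\tilde O(k/\eps^4)$.
\item For $m=d$: $\tilde O(k/\eps^2)$ samples, $\tilde O(k^2/\eps^4)$ entries per sample, and $\tilde O(k^3/\eps^6)$ time. The output has rank $\tilde O(k/\eps^2)$.
\end{enumerate}
\end{theorem}

Every direction with variance above $\lambda$ is thus estimated to relative error $2\eps$, and the dynamic range $1/\delta$ enters the costs only through logarithms. In part 1 the number of samples does not depend on $k$. In part 2 the dependence on $k$ cannot be improved in general beyond logarithmic factors, by Theorem \ref{thm:main} with $k=\kappa=1/\delta=d$. The output is represented by sparse trigonometric approximations to the samples. Unlike the output of \cite{MS24}, it need not be Toeplitz.

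\section{Technical overview}

\subsection{From One Large Problem to Many Small Ones.}

Overlapping subarrays can be almost perfectly correlated, so \eqref{eq:est} does not behave like an average of $rs$ independent terms. We instead take a Fourier transform in the offset $t$. This writes $S$ exactly as a sum of $r$ ordinary sample covariance matrices, one for each output of a bank of bandpass filters. Loewner inequalities can be added, so the channels can be analyzed one at a time.

\smallskip\noindent\textbf{Local leverage.} Each channel passes an arc of frequencies of length about $1/r$. On such an arc, a trigonometric polynomial of degree less than $m$ is determined up to error $(O(\alpha)/q)^q$ by $q$ Taylor coefficients. Once this error is below $1/\poly(d\kappa)$, the arc carries total leverage score $O(q)$, however the spectrum is distributed inside it (Lemma \ref{lem:lev}). This is the source of the term $\Lambda(\kappa)$.

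\smallskip\noindent\textbf{Leakage.} A fixed taper cannot push a strong source down to the noise floor. We therefore compare each channel's error with a second Toeplitz matrix, built from an envelope that decays more slowly than the filter. The envelopes still sum to a constant, and the ratio of filter to envelope is summable. Leakage is thereby charged to the source that causes it.

\subsection{Estimating the Full Matrix.}

Smoothing has nothing to average when $m=d$. Here we project the sample covariance onto the Toeplitz matrices, in a metric given by a preconditioner. To bound the variance we split the polynomials into orthogonal layers, according to how far they can be shifted inside the array. A layer that can be shifted $\ell$ times consists of polynomials of large degree. Nevertheless, because the inverse of a Toeplitz matrix has low displacement rank, the layer has only logarithmic leverage on arcs of length $1/\ell$. This gives $\tilde O(\kappa/\eps^2)$ samples.

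\subsection{Two Obstructions.}

Both main lower bounds create a direction of very small variance that may be correlated with many directions of large variance. Relative error forces the estimator to learn all of these correlations.

\smallskip\noindent\textbf{The ends of the array.} If the signal is nearly periodic with period $m-1$, then $x_0-x_{m-1}$ has small variance. Stationarity leaves $\Omega(d)$ of its correlations free, and each sample contains only $r$ copies of it.

\smallskip\noindent\textbf{A cluster of sources.} Place $n$ strong sources in one resolution cell. The filter that cancels them depends on $n$ unknown frequencies. We surround the cluster with noise whose spectrum decays like the inverse square of that filter's magnitude, so that doubling the aperture helps by only a constant factor. The construction has condition number $d\cdot(2n)^{O(n)}$, matching the Taylor bound.

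\subsection{Sublinear Time.}

After multiplication by a smooth window, a sample from a nearly rank-$k$ Toeplitz covariance is nearly $\tilde O(k)$-sparse on the ordinary Fourier grid. We recover it with a sparse Fourier transform that has small error in every coefficient. The matrix of subarrays of the error vector is a submatrix of a circulant, so this controls its spectral norm. For $m=d$ we use $O(\log d)$ windows that shrink toward the ends of the array.

\subsection{Other related work.}

Cai, Ren and Zhou \cite{CRZ13} give minimax rates for Toeplitz covariance estimation in the spectral norm, under smoothness assumptions on the spectral density. Closest to our notion of error is the work of Tian and Yao \cite{TY20}. They prove that diagonal averaging is consistent in relative error for a class of long range dependent processes. Our bounds are nonasymptotic and assume nothing about the shape of the spectrum. Recent work also treats whitening with estimated Toeplitz matrices \cite{TJPO26} and estimation from quantized samples \cite{CC26}.

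Several of our tools are classical. The approximate low dimensionality of time and band limited signals goes back to Landau and Pollak \cite{LP62}. It is used with leverage scores in \cite{AKM19}, and with Taylor expansion for Toeplitz and Hankel low-rank approximation in \cite{KLM23,KMS26}. Displacement rank is from \cite{KKM79}. The weighted projection in Section \ref{sec:full} is Anderson's estimator \cite{And73} (see also \cite{LSL99}), and recursive preconditioning for covariance estimation appears in \cite{KLSU19}. Our sparse Fourier routine follows \cite{GMS05,HIKP12}. Because we use windows, we do not need the off-grid algorithms of \cite{CKPS16,MS24,CCSW26}.

\section{Notation and preliminaries}

\subsection{General and linear algebraic notation.}

Let $[n]=\{0,\dots,n-1\}$ and $e(\theta)=e^{2\pi i\theta}$. For $\theta\in\mathbb R/\Z$, $|\theta|$ is the distance to the nearest integer. Standard basis vectors are $e_0,e_1,\dots$. For Hermitian matrices, $A=B\pm C$ means $-C\preceq A-B\preceq C$. Runtimes count arithmetic operations and evaluations of elementary functions at unit cost.

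If $T$ is real and $x,x'\sim\mathcal N(0,T)$ are independent, then $(x+ix')/\sqrt2\sim\CN(0,T)$. So our upper bounds also hold for real Gaussians. The lower bounds are stated for the complex case.

\subsection{Fourier analytic notation.}

We identify $p\in\C^n$ with the polynomial $\sum_tp_tz^t$, and write $p(\theta)$ for its value at $z=e(\theta)$. Let $V_n$ be the space of polynomials of degree less than $n$. Let $a_n(\theta)=(e(-t\theta))_{t\in[n]}$. For a measure $\mu$ on $\mathbb R/\Z$, define
\[
T_n[\mu]=\int a_n(\theta)a_n(\theta)^*\,d\mu(\theta),\qquad\text{so that}\qquad q^*T_n[\mu]\,p=\int p\,\bar q\,d\mu .
\]
Lebesgue measure gives $T_n[d\theta]=I$. By Carath\'eodory's theorem \cite{GS58}, every PSD Toeplitz $T$ equals $T_d[\mu]$ for a finite positive measure $\mu$, and then $T^{(m)}=T_m[\mu]$. We write $\|p\|_\mu$ for the $L^2(\mu)$ norm. We often use the bounds $|e(\theta)-1|\ge4|\theta|$ and $|\sum_{t\in[n]}e(t\theta)|\le\min\{n,1/(2|\theta|)\}$.

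\begin{fact}[Large sieve \cite{MV73}]\label{fact:sieve}
If $c\in V_n$ and the points $\theta_j$ are $1/n$-separated, then $\sum_j|c(\theta_j)|^2\le2n\|c\|_2^2$. Consequently, for every positive measure $\nu$,
\[
\int|c|^2\,d\nu\le6n\|c\|_2^2\cdot\sup_{|J|=1/n}\nu(J),
\]
where $J$ ranges over arcs.
\end{fact}

For the second statement, cut the circle into $n$ equal arcs and split them into three classes of pairwise nonadjacent arcs. Then apply the first statement to the maximizers of $|c|$ in each class.

\subsection{Gaussian concentration.}

\begin{fact}[Koltchinskii and Lounici \cite{KL17}]\label{fact:kl}
Let $\wh\Sigma$ be the sample covariance of $s$ independent samples from $\CN(0,\Sigma)$. For $t\ge1$ let $\tau=(\tr\Sigma+t\|\Sigma\|_2)/s$. With probability at least $1-e^{-t}$,
$\|\wh\Sigma-\Sigma\|_2\lesssim\sqrt{\tau\|\Sigma\|_2}+\tau$.
\end{fact}

The complex case stated here follows from the real one by separating real and imaginary parts.

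\begin{fact}[Matrix Gaussian series \cite{Tro15}]\label{fact:nck}
Let $Z=\sum_j\gamma_jB_j$, where $B_j\in\C^{n_1\times n_2}$ are fixed and $\gamma_j$ are independent real standard Gaussians. Then
$\E\|Z\|_2^2\lesssim\log(n_1+n_2)\cdot\max\{\|\E ZZ^*\|_2,\|\E Z^*Z\|_2\}$.
\end{fact}

\section{Estimation by Tapered Smoothing}

In this section we prove Theorem \ref{thm:smooth}. We begin with the local leverage bound, in a form general enough for Section \ref{sec:full} as well.

\subsection{Local leverage bounds.}

\begin{definition}[Leverage measure]
Let $\rho$ be a positive measure, and let $W$ be a space of polynomials with $L^2(\rho)$-orthonormal basis $\{p_j\}$. The leverage measure of $W$ is $d\nu_W=\sum_j|p_j|^2\,d\rho$.
\end{definition}

This measure does not depend on the basis. For $W=V_m$, its density with respect to $\rho$ is the usual leverage score $a_m^*T_m[\rho]^{-1}a_m$.

\begin{lemma}[Local leverage]\label{lem:lev}
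Let $0\le a<b\le d$, with $d\ge2$, and suppose $B=T_b[\rho]$ is positive definite with condition number at most $K$. Let $W=V_b\ominus V_a$ be the orthogonal complement of $V_a$ in $V_b\subset L^2(\rho)$. If $\alpha\ge1$ and $J$ is an arc with $(b-a)|J|\le\alpha$, then
\[
\nu_W(J)\lesssim\alpha+\frac{\log(dK)}{\log\left(2+\log(dK)/\alpha\right)} .
\]
\end{lemma}

\begin{proof}
Scale $\rho$ so that $I\preceq B\preceq KI$. Its total mass is then at most $K$. Let $R:W\to L^2(\rho)$ be multiplication by the indicator of $J$. It is a contraction, and $\nu_W(J)$ is the sum of its squared singular values. We will approximate $R$ by an operator of small rank.

Let $\pi_j=B^{-1}e_j$ for $j\in[b]$, and let $\pi_b=0$. Let $Z$ be the $b\times b$ down-shift matrix. Since $B$ is Toeplitz, $BZ-ZB$ is supported on the first row and the last column. Hence $ZB^{-1}-B^{-1}Z=B^{-1}(BZ-ZB)B^{-1}$ has rank at most $2$. The polynomials
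\[
g_j:=z\pi_j-\pi_{j+1}=(ZB^{-1}-B^{-1}Z)e_j+(\pi_j)_{b-1}\,z^b
\]
therefore lie in a fixed space of dimension at most $3$. Also $|g_j(\theta)|\le2\sqrt d$, because $\|\pi_j\|_2\le1$.

If $p\in W$, then $y=Bp$ vanishes on $[a]$ and satisfies $\|y\|_2\le\sqrt K\|p\|_\rho$. Unrolling $\pi_j=z^{-1}(g_j+\pi_{j+1})$ gives
\[
p=\sum_{j=a}^{b-1}y_j\pi_j=\sum_{j=a}^{b-1}y_j\sum_{i=j}^{b-1}z^{-(i-j+1)}g_i .
\]
Only powers $z^{-t}$ with $t\le b-a$ occur. Replace each by its Taylor polynomial of degree $q-1$ in $\theta$ about the center of $J$. On $J$, the error in each power is at most $(\pi\alpha)^q/q!\le\tau:=(9\alpha/q)^q$. This defines an operator $R_0$ of rank at most $3q$, with
\[
\|(R-R_0)p\|_\rho\le\sqrt K\cdot\|y\|_1\cdot d\cdot2\sqrt d\,\tau\le2d^2K\tau\,\|p\|_\rho .
\]
So all but $3q$ singular values of $R$ are at most $2d^2K\tau$, and $\nu_W(J)\le3q+4d^5K^2\tau^2$.

Let $\beta=\log(dK)/\alpha$ and $q=\lceil C\alpha(1+\beta/\log(2+\beta))\rceil$. For a large constant $C$ we have $q/(9\alpha)\ge\sqrt{2+\beta}$. Hence $\log(1/\tau)\ge C\alpha\beta/2\ge3\log(dK)$, and $\nu_W(J)\le3q+2$.
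\end{proof}

\subsection{Analysis of the estimator.}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
The sequence $\min\{t+1,r-t\}$ is the convolution of two all-ones sequences, of lengths $r_1=\lceil r/2\rceil$ and $r_2=r+1-r_1$. Both lengths are at least $r/2$. By Cauchy--Schwarz its squared norm is at least $(r_1r_2)^2/r$. Therefore
\begin{equation}\label{eq:taper}
h_t^2\le\frac4r,\qquad\frac{|h(\theta)|^2}{r}\le\frac{16}{(1+r|\theta|)^4}.
\end{equation}

Write $T=T_d[\mu]$. For a sample $x$ and $\phi\in\{0,1/r,\dots,(r-1)/r\}$, define the channel output
\[
y_\phi=\frac1{\sqrt r}\sum_{t\in[r]}h_t\,e(t\phi)\,x_{[t]} .
\]
It is Gaussian with covariance $C_\phi=T_m\left[r^{-1}|h(\phi-\cdot)|^2\mu\right]$. By orthogonality of characters, $\sum_\phi y_\phi y_\phi^*=\sum_th_t^2x_{[t]}x_{[t]}^*$. So if $\wh C_\phi$ is the sample covariance of the $s$ independent copies of $y_\phi$, then
\begin{equation}\label{eq:bank}
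S-T^{(m)}=\sum_\phi\big(\wh C_\phi-C_\phi\big).
\end{equation}

Let $\mu'=\mu+\lambda\,d\theta$. Define the envelope $w_\phi(\theta)=(1+r|\theta-\phi|)^{-2}$ and the matrix $B_\phi=T_m[w_\phi\mu']$. Since $\sum_\phi w_\phi\le2\sum_{j\ge1}j^{-2}\le4$,
\begin{equation}\label{eq:env}
\sum_\phi B_\phi\preceq4\big(T^{(m)}+\lambda I\big).
\end{equation}
Since $d^{-2}\le w_\phi\le1$, the condition number of $B_\phi$ is at most $d^2\kappa$.

Let $\Sigma_\phi=B_\phi^{-1/2}C_\phi B_\phi^{-1/2}$. By \eqref{eq:taper}, $C_\phi\preceq16\,T_m[w_\phi^2\mu']\preceq16B_\phi$, so $\|\Sigma_\phi\|_2\le16$. Let $\nu_\phi$ be the leverage measure of $V_m$ in $L^2(w_\phi\mu')$. Cut the circle into $r$ equal arcs starting at $\phi$. The maxima of $w_\phi$ on these arcs sum to at most $4$, so Lemma \ref{lem:lev} with $a=0$ gives
\[
\tr\Sigma_\phi\le16\int w_\phi\,d\nu_\phi\le64\sup_{|J|=1/r}\nu_\phi(J)\lesssim\alpha+\frac{\cL}{\log(2+\cL/\alpha)} .
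\]
We also have $\tr\Sigma_\phi\le16d$.

Apply Fact \ref{fact:kl} to $B_\phi^{-1/2}y_\phi$ with $t=\log(100d)$, and take a union bound over $\phi$. With probability at least $0.99$, $\wh C_\phi=C_\phi\pm\frac\eps4B_\phi$ for every $\phi$. The theorem follows from \eqref{eq:bank} and \eqref{eq:env}.
\end{proof}

\section{Estimating the Full Matrix}\label{sec:full}

This section supplies the upper bound of Theorem \ref{thm:main} when $\kappa\le d/r$.

\begin{lemma}[Linear dependence on the condition number]\label{lem:kappa}
Let $2\le\kappa\le d$ and $\eps\in(0,1/2)$. There is a polynomial time algorithm that, for every Toeplitz $T$ with $I\preceq T\preceq\kappa I$, takes $O(\kappa\log^7d/\eps^2)$ samples and outputs a Toeplitz $\wt T=T\pm\eps T$ with probability at least $0.9$.
\end{lemma}

Fix a positive definite Toeplitz preconditioner $P$. Choose a basis $A_1,\dots,A_{2d-1}$ of the real space of Hermitian Toeplitz matrices such that the matrices $E_j=P^{-1/2}A_jP^{-1/2}$ are orthonormal in the Frobenius inner product. Let
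\[
\Pi(X)=\sum_j\tr(E_jX)E_j,\qquad\sigma^2=\Big\|\sum_jE_j^2\Big\|_2 .
\]
Taking traces shows that $1\le\sigma^2\le2d$. We first bound $\sigma$, and then show that it controls the error of projecting with $\Pi$.

\subsection{Bounding the variance.}

\begin{lemma}\label{lem:var}
If $P$ has condition number $K$, then $\sigma^2\lesssim K\log d\cdot\log(dK)$.
\end{lemma}

\begin{proof}
Write $P=T_d[\rho]$, and let $\{p_i\}$ be any orthonormal basis of $V_d\subset L^2(\rho)$. Define a seminorm by
\[
N(u)^2=\sum_j\|P^{-1/2}A_ju\|_2^2=\sum_i\sum_j|p_i^*A_ju|^2 .
\]
For a unit vector $v$, $\sum_j\|E_jv\|_2^2=N(P^{-1/2}v)^2$. It thus suffices to prove that
\begin{equation}\label{eq:goal}
N(u)^2\lesssim\|P\|_2\,\|u\|_2^2\,\log d\cdot\log(dK).
\end{equation}
Reversing and conjugating the coordinates commutes with every Hermitian Toeplitz matrix, so it preserves $N$. After splitting $u$ into two halves, we may therefore assume that $\deg u<d/2$.

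Let $\ell\le d/2$ and $p\in V_{d-\ell+1}$. Let $U$ and $V$ be the $d\times\ell$ matrices with columns $z^tu$ and $z^tp$, for $t\in[\ell]$. Since $A_j$ is Toeplitz, $p^*A_ju=\ell^{-1}\tr(A_jUV^*)$. Bessel's inequality for the $E_j$ gives
\[
\sum_j|p^*A_ju|^2\le\frac1{\ell^2}\|P^{1/2}UV^*P^{1/2}\|_F^2\le\frac{\|P\|_2}{\ell^2}\|P^{1/2}VU^*\|_F^2=\frac{\|P\|_2}{\ell^2}\sum_{n\in[d]}\int|c_n|^2|p|^2\,d\rho .
\]
Here $c_n\in V_\ell$ is the $n$th column of $U^*$, so $\sum_n\|c_n\|_2^2=\ell\|u\|_2^2$. Sum this over an orthonormal basis of a subspace $W\subseteq V_{d-\ell+1}$. By Fact \ref{fact:sieve}, the contribution of $W$ to $N(u)^2$ is at most
\[
\frac{\|P\|_2}{\ell^2}\sum_n\int|c_n|^2\,d\nu_W\le6\|P\|_2\|u\|_2^2\sup_{|J|=1/\ell}\nu_W(J).
\]

Let $\ell$ range over the powers of two up to $d/2$. Take $W_\ell=V_{d-\ell+1}\ominus V_{d-2\ell+1}$, except that $W_\ell=V_{d-\ell+1}$ for the largest $\ell$. These $O(\log d)$ spaces decompose $V_d$ orthogonally. Each has the form $V_b\ominus V_a$ with $b-a\le4\ell$. By Lemma \ref{lem:lev}, $\nu_{W_\ell}(J)\lesssim\log(dK)$ whenever $|J|=1/\ell$. This proves \eqref{eq:goal}.
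\end{proof}

\subsection{Projection and recursive preconditioning.}

\begin{lemma}\label{lem:gls}
Let $T\preceq2P$ be PSD Toeplitz and $M=P^{-1/2}TP^{-1/2}$. Let $\wh M$ be the sample covariance of $s\ge\sigma^2$ independent samples $y_i\sim\CN(0,M)$. Then $\E\|\Pi(\wh M)-M\|_2\lesssim\sigma\log d/\sqrt s$.
\end{lemma}

\begin{proof}
Let $\wh M'$ be formed from independent copies $y_i'$. Since $\Pi(M)=M$, Jensen's inequality bounds the expectation by $\E\|\Pi(\wh M-\wh M')\|_2$. The vectors $g_i=(y_i+y_i')/\sqrt2$ and $g_i'=(y_i-y_i')/\sqrt2$ are independent with law $\CN(0,M)$, and
\[
\Pi(\wh M-\wh M')=\sum_j\xi_jE_j,\qquad\xi_j=\frac2s\sum_i\operatorname{Re}\big((g_i')^*E_jg_i\big).
\]
Let $Z$ be the $sd\times(2d-1)$ matrix whose $j$th column stacks $E_jg_1,\dots,E_jg_s$. Given the $g_i$, the vector $\xi$ is a centered real Gaussian with covariance at most $8s^{-2}\|Z\|_2^2I$. Adding an independent centered Gaussian to reach exactly this covariance can only increase the expected norm. So Fact \ref{fact:nck} gives
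\[
\E\Big\|\sum_j\xi_jE_j\Big\|_2\lesssim\frac{\sigma\sqrt{\log d}}{s}\,\E\|Z\|_2 .
\]

Split the samples into $O(s/\sigma^2)$ groups of size at most $\lceil\sigma^2\rceil$, and let $Z_0$ be the rows of $Z$ from one group. The matrix $\E Z_0Z_0^*$ is block diagonal, with blocks $\sum_jE_jME_j\preceq2\sigma^2I$. Orthonormality of the $E_j$ gives $\E Z_0^*Z_0\preceq2\lceil\sigma^2\rceil I$. By Fact \ref{fact:nck} and $\sigma^2\le2d$, we get $\E\|Z_0\|_2^2\lesssim\sigma^2\log d$. Summing over the groups, $\E\|Z\|_2^2\lesssim s\log d$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:kappa}]
Let $\lambda_i=\kappa2^{-i}$ and $n=\lceil\log_2\kappa\rceil$. For $i=0,\dots,n$ we maintain a Toeplitz matrix $P_i$ with
\[
\tfrac12(T+\lambda_iI)\preceq P_i\preceq\tfrac32(T+\lambda_iI).
\]
This holds for $P_0=\kappa I$. It implies that $T\preceq2P_i$ and that $P_i$ has condition number at most $3\kappa$. So $\sigma^2\lesssim\kappa\log^2d$ by Lemma \ref{lem:var}.

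In round $i$, draw $O(\kappa\log^6d/\eps^2)$ fresh samples, multiply them by $P_i^{-1/2}$, and form the Toeplitz matrix $\wt T_i=P_i^{1/2}\Pi(\wh M)P_i^{1/2}$. By Lemma \ref{lem:gls} and Markov's inequality, $\wt T_i=T\pm\frac\eps3P_i$ except with probability $1/(10(n+1))$. As $\frac\eps3P_i\preceq\frac12(T+\lambda_{i+1}I)$, we may take $P_{i+1}=\wt T_i+\lambda_{i+1}I$. In the last round $\lambda_n\le1$, so $P_n\preceq3T$ and $\wt T_n=T\pm\eps T$.
\end{proof}

\section{Lower Bounds}

We prove one lower bound for each term of $\Psi$, and then complete the proof of Theorem \ref{thm:main}. Its assumptions on $d,m,\kappa,\eps$ are in force throughout this section.

\subsection{Reduction to packing.}

\begin{lemma}\label{lem:fano}
Let $T_0$ be positive definite with condition number at most $7\kappa/9$, and write $\|p\|_0^2=p^*T_0p$. Let $\{T_\omega\}_{\omega\in\Omega}$ be Hermitian Toeplitz, with $|\Omega|\ge2$, and put $D_\omega=T_0^{-1/2}(T_\omega-T_0)T_0^{-1/2}$. Suppose that:
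\begin{enumerate}
\item $\|D_\omega\|_2\le1/8$ and $\|D_\omega\|_F^2\le F$ for all $\omega$;
\item for all $\omega\ne\omega'$ there are nonzero $p,q\in V_m$ with $|q^*(T_\omega-T_{\omega'})p|\ge3\eps\|p\|_0\|q\|_0$.
\end{enumerate}
Then $s^\star(d,m,\kappa,\eps)\gtrsim\log|\Omega|/F$.
\end{lemma}

\begin{proof}
After a common rescaling, every $T_\omega$ lies between $I$ and $\kappa I$. If one output were valid for both $\omega$ and $\omega'$, we would have $T_\omega^{(m)}=T_{\omega'}^{(m)}\pm\frac94\eps\,T_0^{(m)}$, contradicting condition 2. So a successful estimator identifies a uniformly random $\omega$ with probability at least $0.9$. By Fano's inequality, the mutual information between $\omega$ and the samples is at least $0.9\log|\Omega|-0.33\ge0.4\log|\Omega|$.

On the other hand, the KL divergence of $\CN(0,T_\omega)$ from $\CN(0,T_0)$ is $\tr D_\omega-\log\det(I+D_\omega)\le\|D_\omega\|_F^2$. So the mutual information is at most $sF$.
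\end{proof}

By the Gilbert--Varshamov bound, for each $n\ge1$ there is a set $\Omega_n\subseteq\{\pm1\}^n$ with pairwise Hamming distances at least $n/8$, with $|\Omega_n|\ge2$ and $\log|\Omega_n|\gtrsim n$.

\begin{lemma}\label{lem:lb1}
$s^\star\gtrsim\log d/\eps^2$.
\end{lemma}

\begin{proof}
Take $T_0=I$ and $T_\omega=I+\frac{6\eps}{d}a_d(\omega/m)a_d(\omega/m)^*$ for $\omega\in\{1,\dots,m\}$. Then $\|D_\omega\|_F=6\eps$. The vectors $a_m(\omega/m)$ are orthogonal, so $p=q=a_m(\omega/m)/\sqrt m$ gives separation $6\eps m/d\ge3\eps$. Apply Lemma \ref{lem:fano}.
\end{proof}

\subsection{The ends of the array.}

\begin{lemma}\label{lem:lb2}
$s^\star\gtrsim\min\{\kappa,d/r\}/\eps^2$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:lb1} we may assume that $\kappa\ge4$ and $r\le d/32$. Let $K=\kappa/4$ and $N=m-1=d-r$, and define
\[
(T_0)_{ij}=\mathbf 1[i=j]+K\cdot\mathbf 1[i\equiv j\bmod N].
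\]
This matrix has eigenvalue $1$ on the span of $\{e_t-e_{t+N}\}_{t\in[r]}$, and its other eigenvalues lie in $[K,3K]$. So its condition number is at most $3\kappa/4$. If $Q$ is the projection onto this span, then $T_0^{-1/2}=Q+R$ with $\|R\|_2\le K^{-1/2}$.

Let $n=\lfloor d/8\rfloor$ and $f(\theta)=|n^{-1}\sum_{t\in[n]}e(t\theta)|^2$. For $\omega\in\Omega_n$ let $f_\omega(\theta)=\sum_{j\in[n]}\omega_jf(\theta-j/n)$. The $n$ translates of $f$ sum to $1$, so $|f_\omega|\le1$. Further, $f_\omega(j/n)=\omega_j$, and $f_\omega$ has frequencies in $(-n,n)$. With $\beta=15\eps$, define
\[
A_\omega=T_d\left[2\cos(4\pi n\theta)f_\omega(\theta)\,d\theta\right],\qquad T_\omega=T_0+\beta\sqrt K\,A_\omega .
\]
Then $\|A_\omega\|_2\le2$, and $(A_\omega)_{ij}=0$ unless $n<|i-j|<3n$.

\smallskip\noindent\textbf{The distributions are close.} Two indices in $[r]\cup(N+[r])$ differ by less than $n$ or by more than $3n$. Hence $QA_\omega Q=0$, and $D_\omega=\beta\sqrt K\,(QA_\omega R+RA_\omega Q+RA_\omega R)$. Since $Q$ has rank $r$,
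\[
\|D_\omega\|_2\le6\beta\le\frac18,\qquad\|D_\omega\|_F\le\beta\left(4\sqrt r+2\sqrt{d/K}\right).
\]

\smallskip\noindent\textbf{The blocks are separated.} Let $\omega\ne\omega'$ and $g=f_\omega-f_{\omega'}$. At most two frequencies of $g$ agree modulo $n$, so
\[
\int|g|^2\,d\theta\ge\frac1{2n}\sum_{j\in[n]}|g(j/n)|^2\ge\frac14 .
\]
Take $p=e_0-e_N\in V_m$, which has $\|p\|_0=\sqrt2$. As $N\ge6n$, the entries of $(A_\omega-A_{\omega'})p$ with indices in $(n,3n)$ are exactly the Fourier coefficients of $g$. So some unit vector $q\in V_m$ has $|q^*(T_\omega-T_{\omega'})p|\ge\beta\sqrt K/2$. Since $\|q\|_0\le\sqrt{3K}$, this is at least $3\eps\|p\|_0\|q\|_0$.

Lemma \ref{lem:fano} now gives $s^\star\gtrsim d/\left(\eps^2(r+d/\kappa)\right)$.
\end{proof}

\subsection{A cluster of sources.}

\begin{lemma}\label{lem:lb3}
If $n$ is an integer with $1\le n\le d/8$ and $d\,(8n)^{10n}\le\kappa$, then $s^\star\gtrsim n/\eps^2$.
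\end{lemma}

\begin{proof}
In this proof we write polynomials in the variable $z=e(\theta)$, and primes denote derivatives in $z$. For $j=1,\dots,n$ let $\theta_j=j/(16n^2d)$ and $z_j=e(\theta_j)$. Then $|z_j-1|\le1/(2nd)$, and $|z_i-z_j|\ge1/(4n^2d)$ for $i\ne j$. Define
\[
\Phi(z)=\prod_j(z-z_j),\qquad\Delta(z)=\max\{|z-1|,1/d\},\qquad H=(4n^2d)^n .
\]
Let $\ell_j(z)=\Phi(z)/\left((z-z_j)\Phi'(z_j)\right)$ be the Lagrange basis. On the unit circle $|z-z_j|\le(1+\frac1{2n})\Delta$, and $|z-z_j|\ge(1-\frac1{2n})\Delta$ where $|z-1|\ge1/d$. Multiplying these bounds gives
\begin{equation}\label{eq:nodes}
|\Phi|\le2\Delta^n,\qquad|\Phi|\ge\tfrac12\Delta^n\ \text{ where }|z-1|\ge1/d,\qquad|\ell_j|\le H\Delta^n .
\end{equation}
Further, $\ell_i'(z_j)=\Phi'(z_j)/\left((z_j-z_i)\Phi'(z_i)\right)$ for $i\ne j$, and $\ell_j'(z_j)=\sum_{i\ne j}(z_j-z_i)^{-1}$. So for all $i,j$,
\begin{equation}\label{eq:deriv}
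|\ell_i'(z_j)/\Phi'(z_j)|\le nH .
\end{equation}

\smallskip\noindent\textbf{The construction.} Let $M=n^3H^2$, $D=\lfloor d/(8n)\rfloor$ and $\sigma=(D/2)^n$. Let $T_0$ be the Toeplitz matrix with
\[
\|p\|_0^2=M\sum_j|p(z_j)|^2+\int|p|^2\left(\Delta^{-2n}+\sigma^2\right)d\theta .
\]
Its eigenvalues lie between $\sigma^2\ge(d/(32n))^{2n}$ and $3Mnd$. So its condition number is at most $3n^4d(128n^3)^{2n}\le7\kappa/9$.

We perturb the frequencies $\theta_j$ to first order. Let $\beta=96\eps$. For $\omega\in\Omega_n$, define $T_\omega$ by
\[
q^*(T_\omega-T_0)p=\beta\sqrt{\frac{M}{nd}}\ \sum_j\frac{\omega_j}{2\pi|\Phi'(z_j)|}\cdot\frac{d(p\bar q)}{d\theta}(\theta_j).
\]
The right side is a linear functional of $p\bar q$ that is real on real functions, so $T_\omega$ is Hermitian Toeplitz. Let $\chi_j(p)=iz_jp'(z_j)/|\Phi'(z_j)|$. By the product rule,
\begin{equation}\label{eq:form}
q^*(T_\omega-T_0)p=\beta\sqrt{\frac{M}{nd}}\ \sum_j\omega_j\left(\chi_j(p)\,\overline{q(z_j)}+p(z_j)\,\overline{\chi_j(q)}\right).
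\end{equation}

\smallskip\noindent\textbf{The distributions are close.} Let $p\in V_d$ have $\|p\|_0=1$. Then $\sum_j|p(z_j)|\le\sqrt{n/M}=1/(nH)$. Write $p=\sum_jp(z_j)\ell_j+\Phi c$, with $c\in V_d$. By \eqref{eq:nodes} the first sum is at most $\Delta^n$ in modulus, so $\int|\Phi c|^2\Delta^{-2n}d\theta\le4$.

The arc where $|z-1|<1/d$ has length at most $1/(2d)$. Since $|c|^2\le d\|c\|_2^2$, it carries at most half of $\int|c|^2d\theta$. Using \eqref{eq:nodes} off this arc, we get $\|c\|_2^2/8\le4$, so $\|c\|_2\le6$. Together with \eqref{eq:deriv},
\[
|\chi_j(p)|\le|c(z_j)|+nH\sum_i|p(z_i)|\le7\sqrt d .
\]
Thus, with respect to $\|\cdot\|_0$, the map $p\mapsto(\chi_j(p)/\sqrt{nd})_j$ has Frobenius norm at most $7$. The map $p\mapsto(\sqrt Mp(z_j))_j$ is a contraction. By \eqref{eq:form}, $\|D_\omega\|_F\le14\beta\le1/8$.

\smallskip\noindent\textbf{The blocks are separated.} Let $D_1=\lfloor d/4\rfloor$, and define
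\[
g(z)=\Big(\frac1D\sum_{t\in[D]}z^t\Big)^n,\qquad b(z)=\frac1{D_1}\sum_{t\in[D_1]}z^t .
\]
From $|z_j-1|\le1/(2nd)$ we get $|g(z_j)|\ge15/16$ and $|b(z_j)|\ge7/8$. On the circle $|g|\le\min\{1,(2/(D\Delta))^n\}$, so
\begin{equation}\label{eq:floor}
|g|^2\left(\Delta^{-2n}+\sigma^2\right)\le2\Delta^{-2n}.
\end{equation}
For a unit vector $y\in\C^n$, set
\[
p=\Phi\,g\,b,\qquad q=g\sum_j\frac{y_j}{\sqrt M\,g(z_j)}\,\ell_j .
\]
Both have degree less than $3d/8$, so they lie in $V_m$. By \eqref{eq:nodes} and \eqref{eq:floor},
\[
\|p\|_0^2\le\frac8{D_1}\le\frac{64}d,\qquad\|q\|_0^2\le1+2\left(\frac{16}{15}\right)^2\le4 .
\]
Also $p(z_j)=0$, $q(z_j)=y_j/\sqrt M$ and $|\chi_j(p)|=|g(z_j)b(z_j)|\ge3/4$. For $\omega\ne\omega'$, choose $y$ parallel to the vector $\left((\omega_j-\omega_j')\chi_j(p)\right)_j$. Then \eqref{eq:form} gives
\[
|q^*(T_\omega-T_{\omega'})p|\ge\frac{\beta}{\sqrt{nd}}\cdot\frac32\sqrt{\frac n8}\ge\frac{\beta}{2\sqrt d}\ge3\eps\|p\|_0\|q\|_0 .
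\]
Lemma \ref{lem:fano} completes the proof.
\end{proof}

\subsection{Putting the bounds together.}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We start with the lower bound. Let $n=\lfloor\min\{d/8,\Lambda(\kappa)/20\}\rfloor$. If $\kappa<d^2$ or $n=0$, then $\min\{d,\Lambda(\kappa)\}\lesssim\log d$. Otherwise $(8n)^{10n}\le\sqrt\kappa\le\kappa/d$, and Lemma \ref{lem:lb3} gives $s^\star\gtrsim\min\{d,\Lambda(\kappa)\}/\eps^2$. In both cases, Lemmas \ref{lem:lb1} and \ref{lem:lb2} then give $s^\star\gtrsim\Psi/\eps^2$.

For the upper bound, if $\kappa\le d/r$ then $\Psi\ge\kappa$, and we use the leading block of the estimate from Lemma \ref{lem:kappa}. Otherwise Theorem \ref{thm:smooth} with $\lambda=0$ gives
\begin{equation}\label{eq:crude}
s^\star\lesssim\min\{d,\ d/r+\log d+\log\kappa\}/\eps^2 .
\end{equation}
If $\log\kappa\ge d^2$ then $\Psi\gtrsim d$, and if not then $\log\kappa\lesssim\Lambda(\kappa)\log d$. So \eqref{eq:crude} is $O(\Psi\log d/\eps^2)$.

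The bound \eqref{eq:crude} holds for all $\kappa$, and it is $O(\Psi/\eps^2)$ in cases 2 and 3. In case 1 we have $\alpha\le1/\gamma$. Then $\cL/\log(2+\cL/\alpha)=O(\log d+\Lambda(\kappa))$, and Theorem \ref{thm:smooth} again gives $O(\Psi/\eps^2)$.
\end{proof}

\section{Sublinear Time Algorithms}

In this section we prove Theorem \ref{thm:sub}. Both algorithms evaluate an estimator of the form $XX^*$ on sparse approximations of the samples. We may assume that $T\ne0$, so $\lambda>0$. The following claim says how accurate the approximations must be.

\begin{claim}\label{clm:pert}
Let $A$ be PSD and $\eps\le1$. If $XX^*=A\pm\frac\eps2(A+\lambda I)$ and $\|\wt X-X\|_2\le\eps\sqrt\lambda/8$, then $\wt X\wt X^*=A\pm\eps(A+\lambda I)$.
\end{claim}

\begin{proof}
After multiplication by $(A+\lambda I)^{-1/2}$, the matrix $X$ has norm at most $\sqrt{3/2}$ and $\wt X-X$ has norm at most $\eps/8$. So the whitened matrix $\wt X\wt X^*-XX^*$ has norm at most $\sqrt{3/2}\cdot\eps/4+\eps^2/64\le\eps/2$.
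\end{proof}

\subsection{Sparse Fourier transform with coordinatewise error.}

For $y\in\C^N$ let $\wh y_f=N^{-1/2}\sum_ty_te(ft/N)$. Let $\mathrm{tail}_K(\wh y)$ be the $\ell_2$ norm of $\wh y$ after its $K$ largest entries are removed. The next lemma uses the standard hashing method of \cite{GMS05,HIKP12}. We include a proof because we need an $\ell_\infty$ guarantee.

\begin{lemma}\label{lem:sfft}
Let $N$ be prime, $K\ge1$ and $\eta\in(0,1/2)$. There is an algorithm that, given query access to $y\in\C^N$, runs in time $K\polylog(N/\eta)$ and lists the nonzero entries of a vector $z$ such that, with probability at least $1-\eta$,
\[
\|\wh y-z\|_\infty^2\le\cN_K^2:=\mathrm{tail}_K(\wh y)^2/K+\eta\|y\|_2^2 .
\]
\end{lemma}

\begin{proof}
Let $\ell=\lceil C\log(N/\eta)\rceil$ for a large constant $C$, and let $B$ be the least power of two above $CK\ell$. If $B>N$, compute $\wh y$ directly. Otherwise let $G(\theta)=B^{-1}\sum_{|t|\le B\ell}e^{-\pi t^2/B^2}e(t\theta)$. By Poisson summation, $|G(\theta)|\ge1/3$ for $|\theta|\le1/(2B)$, and $|G(\theta)|\lesssim e^{-\pi B^2|\theta|^2}+e^{-\ell}$ everywhere. For $\sigma\in\Z_N\setminus\{0\}$ and $a\in\Z_N$, we can use $O(B\ell)$ queries and one FFT of length $B$ to compute, for all $j\in[B]$,
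\[
U_j(a)=\frac{\sqrt N}{B}\sum_{|t|\le B\ell}e^{-\pi t^2/B^2}e(tj/B)\,y_{a+\sigma t}=\sum_fG\left(\frac jB-\frac{\sigma f}N\right)\wh y_f\,e(-af/N).
\]

Fix $f$, choose $\sigma$ uniformly, and let $j/B$ be nearest to $\sigma f/N$. For $f'\ne f$, the residue $\sigma(f'-f)$ is uniform among the nonzero residues. So $\E|G(j/B-\sigma f'/N)|^2\lesssim1/B$. Also, except with probability $O(K\ell/B)$, none of the $K$ largest coordinates $f'\ne f$ has $|\sigma(f'-f)/N|\le\ell/B$. By Markov's inequality, with probability at least $0.99$ the terms $f'\ne f$ of $U_j(a)$ have mean square $O(\cN_K^2/C)$ over $a$. Call such a $\sigma$ good for $f$. For good $\sigma$ and uniform $a$, with probability at least $0.99$,
\begin{equation}\label{eq:bucket}
\left|\frac{U_j(a)\,e(af/N)}{G(j/B-\sigma f/N)}-\wh y_f\right|\le\frac{\cN_K}{100}.
\end{equation}

Suppose $|\wh y_f|>\cN_K$ and $\sigma$ is good for $f$. By \eqref{eq:bucket}, the phase of $U_j(a)/U_j(a+2^i)$ gives $2^if/N$ modulo $1$ to within $1/100$, with probability at least $0.98$. Repeat this for $\ell$ values of $a$, and keep an estimate that is within $1/50$ of most of the others. This gives $2^if/N$ to within $3/100$ for all $0\le i\le\lceil\log_2N\rceil$, except with probability $e^{-\Omega(\ell)}$. These values determine $f$ by successive refinement.

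Run this location procedure in every bucket, for $\ell$ independent choices of $\sigma$. With probability at least $1-\eta/2$, the resulting $B\ell$ candidates include every $f$ with $|\wh y_f|>\cN_K$. Finally, estimate every candidate by \eqref{eq:bucket}, using $\ell$ fresh pairs $(\sigma,a)$ and taking medians of the real and imaginary parts. With probability at least $1-\eta/2$, all estimates are within $\cN_K$. Set $z$ to zero elsewhere.
\end{proof}

\subsection{Windowed samples are sparse.}

Let $L=\lceil C_0\log(d/(\delta\eps))\rceil$ for a large constant $C_0$. We always use Lemma \ref{lem:sfft} with $\eta=4^{-L}$, so that all calls succeed with probability at least $0.99$. The quantity
\[
\zeta=d^24^{-L}\|T\|_2\le(\eps/d)^{C_0}\lambda
\]
is negligible in every bound below.

The \emph{ramp} $(a,D)$ is the function $t\mapsto\Pr[a+U_1+\dots+U_L\le t]$, where the $U_i$ are independent and uniform on $[D]$. Its values can be computed in $\poly(L)$ time by inclusion--exclusion.

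\begin{definition}[Window]
A window $H$ is a ramp $(a,D)$ minus a ramp $(a',D')$, where $a+LD\le a'$. We require its support interval $[a,a'+L(D'-1))$ to lie in $[d]$ and to have length $n=O(L\min\{D,D'\})$.
\end{definition}

A window takes values in $[0,1]$ and equals $1$ on $[a+LD,a')$. Summation by parts gives
\[
|(1-e(\theta))H(\theta)|\le(2D|\theta|)^{-L}+(2D'|\theta|)^{-L}.
\]
Hence, for some $\theta_0=O(L/n)$,
\begin{equation}\label{eq:window}
|H(\theta)|\le d\,2^{-L}\qquad\text{whenever }|\theta|\ge\theta_0 .
\end{equation}
For a sample $x$, let $y\in\C^N$ be the entrywise product of $H$ and $x$ on the support interval, padded with zeros to a prime length $N\in[n,2n]$.

\begin{lemma}\label{lem:sparse}
For each window there is a set $F_0$ of $O(kL)$ frequencies such that, for $x\sim\CN(0,T)$:
\begin{enumerate}
\item $\E\sum_{f\notin F_0}|\wh y_f|^2\le3k\lambda$, and so $\E\,\cN_K^2\le3k\lambda/K+\zeta$ for every $K\ge|F_0|$;
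\item $\Cov(\wh y)\preceq O(L)\cdot\diag(\Cov(\wh y))+2\zeta I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $T=T_d[\mu]$, so $\mu$ has mass at most $\|T\|_2$. By stationarity we may take the support interval to be $[n]$. Then $\Cov(\wh y)=\int b(\theta)b(\theta)^*d\mu$, where $b(\theta)_f=N^{-1/2}H(f/N-\theta)$ and $\|b(\theta)\|_2^2\le n$.

Let $Q$ project onto the top $\min\{k,n\}$ eigenvectors of $T^{(n)}$, and let $\Theta=\{\theta:\|Qa_n(\theta)\|_2^2\ge n/2\}$. Applying Fact \ref{fact:sieve} to each of these eigenvectors shows that a $1/n$-separated subset of $\Theta$ has at most $4k$ points. So $\Theta$ is covered by $4k$ arcs of length $2/n$. By eigenvalue interlacing,
\[
\tr(T-T_k)\ge\int\|(I-Q)a_n(\theta)\|_2^2\,d\mu\ge\frac n2\,\mu(\Theta^c).
\]
Let $F_0$ consist of the $f$ with $f/N$ within $\theta_0$ of $\Theta$. Then $|F_0|=O(kL)$, and \eqref{eq:window} gives
\[
\E\sum_{f\notin F_0}|\wh y_f|^2\le n\,\mu(\Theta^c)+\zeta\le3k\lambda .
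\]
As $\eta\,\E\|y\|_2^2\le\zeta$, this proves part 1.

For part 2, write $b(\theta)=b_0+b_1$, where $b_0$ keeps the $O(L)$ entries with $|f/N-\theta|<\theta_0$. By Cauchy--Schwarz and \eqref{eq:window},
\[
bb^*\preceq2b_0b_0^*+2b_1b_1^*\preceq O(L)\diag(bb^*)+2d^24^{-L}I .
\]
Integrating against $\mu$ finishes the proof.
\end{proof}

\subsection{The algorithms.}

\begin{proof}[Proof of Theorem \ref{thm:sub}, part 1]
If $d<4L/\gamma$, read the samples in full and apply Theorem \ref{thm:smooth}. Otherwise let $D=\lfloor\gamma d/(4L)\rfloor$, and use the window with ramps $(0,D)$ and $(d-LD,D)$. It equals $1$ on a central interval of length at least $(1-\gamma/2)d$. This interval contains $r'\ge\gamma d/2$ subarrays of length $m$.

Let $XX^*$ be the estimator \eqref{eq:est} on the central interval, so that $X$ has columns $h_tx^i_{[t]}/\sqrt s$. The matrix $T^{(m)}+\lambda I$ has condition number at most $1+1/\delta$. By Theorem \ref{thm:smooth}, $s=O(\log(d/\delta)/\eps^2)$ samples give $XX^*=T^{(m)}\pm\frac\eps2(T^{(m)}+\lambda I)$ with probability at least $0.99$.

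Run Lemma \ref{lem:sfft} on each windowed sample $y^i$, and let $\wt x^i$ be the inverse transform of its output $z^i$. Define $\wt X$ from the $\wt x^i$ as $X$ was defined from the $x^i$. The algorithm returns the vectors $z^i$, which represent $\wt T=\wt X\wt X^*$. The column space of $\wt X$ is spanned by $\tilde O(sK)$ Fourier vectors.

For any $v\in\C^N$, the matrix $(v_{j+t\bmod N})_{j,t}$ has spectral norm $\sqrt N\|\wh v\|_\infty$. Together with \eqref{eq:taper}, this gives
\[
\|\wt X-X\|_2^2\le\frac{4N}{r'}\cdot\frac1s\sum_i\|\wh y^i-z^i\|_\infty^2 .
\]
By Lemma \ref{lem:sparse} and Markov's inequality, the right side is $O(k\lambda/K+\zeta)$ with probability at least $0.98$. Choosing $K=O(kL+k/\eps^2)$ makes it at most $\eps^2\lambda/64$, and Claim \ref{clm:pert} applies. We read $\tilde O(K)$ entries per sample, and the total time is $\tilde O(sK)=\tilde O(k/\eps^4)$.
\end{proof}

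\begin{proof}[Proof of Theorem \ref{thm:sub}, part 2]
Let $X$ have columns $x^i/\sqrt s$. We have
\[
\tr\left(T(T+\lambda I)^{-1}\right)\le k+\tr(T-T_k)/\lambda\le2k .
\]
So by Fact \ref{fact:kl}, $XX^*=T\pm\frac\eps2(T+\lambda I)$ with probability at least $0.99$ once $s\ge Ck/\eps^2$. If $d<4L$, we read $X$ in full and are done.

Otherwise let $j_0$ be the largest integer with $2^{j_0+2}L\le d$. List the ramps $(L(2^j-1),2^j)$ for $j=0,\dots,j_0$, followed by the ramps $(d-L(2^{j+1}-2),2^j)$ for $j=j_0,\dots,0$. The differences of consecutive ramps are $w=O(\log d)$ windows, and they sum to the indicator of $[d]$. It therefore suffices to approximate each windowed version of $X$ to spectral error $\eps\sqrt\lambda/(8w)$. Fix a window. Each event below is arranged to fail with probability at most $1/(100w)$.

\smallskip\noindent\textbf{Finding the heavy frequencies.} Draw $O(\log d)$ separate pilot samples, and run Lemma \ref{lem:sfft} on each with a parameter $K\ge|F_0|$. Let $F$ be the union of the supports of the outputs, so $|F|=\tilde O(K)$. If $f\notin F$, then $|\wh y_f|\le\cN_K$ in every pilot sample.

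By a Chernoff bound, for every $f$ the pilot average of $|\wh y_f|^2$ is at least half of its expectation. By Markov's inequality, the pilot average of $\cN_K^2$ is $\tilde O(k\lambda/K+\zeta)$. So every coordinate outside $F$ has variance $\tilde O(k\lambda/K+\zeta)$. Let $\Sigma$ be the covariance of these coordinates in a fresh sample. Lemma \ref{lem:sparse} gives
\[
\|\Sigma\|_2=\tilde O(k\lambda/K+\zeta),\qquad\tr\Sigma\le3k\lambda+|F_0|\,\|\Sigma\|_2=\tilde O(k\lambda).
\]

\smallskip\noindent\textbf{Estimating their coefficients.} Run Lemma \ref{lem:sfft} on each of the $s$ main samples with a parameter $K'\ge K$. Keep only the coordinates in $F$, and use the resulting trigonometric sum on the support interval of the window.

The error matrix has two parts. The discarded coordinates are independent samples from $\CN(0,\Sigma)$, scaled by $1/\sqrt s$. By Fact \ref{fact:kl}, their squared spectral norm is $\tilde O(k\lambda/K+k\lambda/s+\zeta)$. The errors on $F$ have squared Frobenius norm at most $|F|$ times the average of $\cN_{K'}^2$. By Markov's inequality, this is $\tilde O(Kk\lambda/K'+d\zeta)$.

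Choose $K$ and $s$ to be $\tilde O(k/\eps^2)$, and then $K'=\tilde O(k^2/\eps^4)$, with large enough logarithmic factors. Both parts then have norm at most $\eps\sqrt\lambda/(16w)$. Summing over the windows gives $\wt X$ with $\|\wt X-X\|_2\le\eps\sqrt\lambda/8$, and Claim \ref{clm:pert} applies to $\wt T=\wt X\wt X^*$. The total failure probability is below $0.1$. We read $\tilde O(K')$ entries per sample, and the total time is $\tilde O(sK')=\tilde O(k^3/\eps^6)$.
\end{proof}

\begin{thebibliography}{CCSW26}
\small

\bibitem[AKM+19]{AKM19} H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, and A. Zandieh. A universal sampling method for reconstructing signals with simple Fourier transforms. In \emph{STOC}, 2019.

\bibitem[And73]{And73} T. W. Anderson. Asymptotically efficient estimation of covariance matrices with linear structure. \emph{Annals of Statistics}, 1, 1973.

\bibitem[BLW82]{BLW82} J. P. Burg, D. G. Luenberger, and D. L. Wenger. Estimation of structured covariance matrices. \emph{Proceedings of the IEEE}, 70, 1982.

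\bibitem[CC26]{CC26} Z. Cheng and S. Chen. Fixed-threshold one-bit Toeplitz covariance estimation under sparse-ruler sampling. arXiv:2606.11110, 2026.

\bibitem[CCSW26]{CCSW26} D. Cai, X. Chen, X. Shao, and Y. Wang. Improved algorithms for learning Fourier-sparse signals. arXiv:2608.06385, 2026.

\bibitem[CKPS16]{CKPS16} X. Chen, D. M. Kane, E. Price, and Z. Song. Fourier-sparse interpolation without a frequency gap. In \emph{FOCS}, 2016.

\bibitem[CRZ13]{CRZ13} T. T. Cai, Z. Ren, and H. H. Zhou. Optimal rates of convergence for estimating Toeplitz covariance matrices. \emph{Probability Theory and Related Fields}, 156, 2013.

\bibitem[ELMM20]{ELMM20} Y. C. Eldar, J. Li, C. Musco, and C. Musco. Sample efficient Toeplitz covariance estimation. In \emph{SODA}, 2020.

\bibitem[Fuh91]{Fuh91} D. R. Fuhrmann. Application of Toeplitz covariance estimation to adaptive beamforming and detection. \emph{IEEE Transactions on Signal Processing}, 39, 1991.

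\bibitem[GMS05]{GMS05} A. C. Gilbert, S. Muthukrishnan, and M. Strauss. Improved time bounds for near-optimal sparse Fourier representations. In \emph{SPIE Wavelets XI}, 2005.

\bibitem[GS58]{GS58} U. Grenander and G. Szeg\H{o}. \emph{Toeplitz Forms and Their Applications}. University of California Press, 1958.

\bibitem[HIKP12]{HIKP12} H. Hassanieh, P. Indyk, D. Katabi, and E. Price. Nearly optimal sparse Fourier transform. In \emph{STOC}, 2012.

\bibitem[KKM79]{KKM79} T. Kailath, S.-Y. Kung, and M. Morf. Displacement ranks of matrices and linear equations. \emph{Journal of Mathematical Analysis and Applications}, 68, 1979.

\bibitem[KL17]{KL17} V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. \emph{Bernoulli}, 23, 2017.

\bibitem[KLM+23]{KLM23} M. Kapralov, H. Lawrence, M. Makarov, C. Musco, and K. Sheth. Toeplitz low-rank approximation with sublinear query complexity. In \emph{SODA}, 2023.

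\bibitem[KLSU19]{KLSU19} G. Kamath, J. Li, V. Singhal, and J. Ullman. Privately learning high-dimensional distributions. In \emph{COLT}, 2019.

\bibitem[KMS25]{KMS26} M. Kapralov, C. Musco, and K. Sheth. Sublinear time low-rank approximation of Hankel matrices. arXiv:2511.21418, 2025.

\bibitem[LP62]{LP62} H. J. Landau and H. O. Pollak. Prolate spheroidal wave functions, Fourier analysis and uncertainty III. \emph{Bell System Technical Journal}, 41, 1962.

\bibitem[LSL99]{LSL99} H. Li, P. Stoica, and J. Li. Computationally efficient maximum likelihood estimation of structured covariance matrices. \emph{IEEE Transactions on Signal Processing}, 47, 1999.

\bibitem[MS24]{MS24} C. Musco and K. Sheth. Sublinear time low-rank approximation of Toeplitz matrices. In \emph{SODA}, 2024.

\bibitem[MV73]{MV73} H. L. Montgomery and R. C. Vaughan. The large sieve. \emph{Mathematika}, 20, 1973.

\bibitem[RMB74]{RMB74} I. S. Reed, J. D. Mallett, and L. E. Brennan. Rapid convergence rate in adaptive arrays. \emph{IEEE Transactions on Aerospace and Electronic Systems}, 10, 1974.

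\bibitem[SWK85]{SWK85} T.-J. Shan, M. Wax, and T. Kailath. On spatial smoothing for direction-of-arrival estimation of coherent signals. \emph{IEEE Transactions on Acoustics, Speech, and Signal Processing}, 33, 1985.

\bibitem[TJPO26]{TJPO26} E. Terreaux, E. Jay, F. Pascal, and J.-P. Ovarlez. A robust framework for model order selection in correlated large-dimensional CES noise. arXiv:2606.06426, 2026.

\bibitem[Tro15]{Tro15} J. A. Tropp. An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning}, 8, 2015.

\bibitem[TY20]{TY20} P. Tian and J. Yao. Ratio-consistent estimation for long range dependent Toeplitz covariance with application to matrix data whitening. arXiv preprint, 2020.

\end{thebibliography}

\end{document}
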